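# Time Lower Bounds for Quantitatively Nonblocking Supervisory Control with a Fixed Number of Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how fast one can decide whether a quantitatively nonblocking supervisor exists, given a plant with $n$ states, a fixed number $M$ of tasks, and step bounds $N_1,\dots,N_M$. Over a fixed alphabet, time $O(nN_1\cdots N_M)$ suffices, and so does time $O(n^{2^M})$ whatever the bounds are. We prove that both are optimal in the exponent, unless satisfiability of general Boolean circuits can be decided exponentially faster than by exhaustive search. For the first, this holds whenever each bound, in increasing order, is at most $n$ times the product of the preceding ones. We also prove lower bounds that need no hypothesis. For $M\ge3$ and $\varepsilon>0$, no multitape Turing machine decides the problem in time $O(n^{2^{M-2}-\varepsilon})$, or in time $O(n^{M-1-\varepsilon})$ when all bounds are equal and at most $n$.

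## 1 Introduction

A nonblocking supervisor of a discrete-event system keeps task completion possible, but says nothing about when it occurs [1]. Zhang, Wang, Wang and Cai [2] strengthened this requirement. They partition the marker states into $M$ tasks and ask that every trajectory reach task $i$ within $N_i$ steps. They show that the resulting *quantitatively nonblocking supervisory control problem* (QNSCP) has a maximally permissive solution whenever it is solvable. Their synthesis algorithm has stated running time $O((n|\Sigma|N_1\cdots N_M)^2)$, where $n$ is the product of the state numbers of plant and specification.

The square is easy to remove. The product of the bounds is the real cost, and it comes from attaching one counter per task to the plant. One may hope to avoid it, because these counters are very weak: they advance together, they can only be reset, and the plant cannot read them. The hope is strongest if we only ask whether *some* supervisor exists, since then nothing large has to be written down.

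We show how little can be gained. The table lists exponents of $n$, for fixed $M$ and a fixed alphabet of at least five events. A lower bound excludes every smaller exponent.

| Step bounds | Upper bound (RAM) | Lower bound under the circuit hypothesis (RAM) | Unconditional lower bound (multitape Turing machine, $M\ge3$) |
|---|---|---|---|
| at most $n$ | $M+1$ | $M+1$ | $M-1$ |
| arbitrary | $2^M$ | $2^M$ | $2^{M-2}$ |

The *circuit hypothesis* says that there is no $\eta>0$ for which satisfiability of a Boolean circuit $C$ with $v$ inputs can be decided in time $2^{(1-\eta)v}|C|^{O(1)}$. Under it, each additional task doubles the exponent. Theorem 2 also covers the orders of magnitude between and below those in the table, and shows that the product $nN_1\cdots N_M$ is the right answer throughout.

We do not use the strong exponential time hypothesis, since subexponential algorithms for $k$-SAT have recently been announced (see [3] and its references). To our knowledge the circuit hypothesis remains open. Its failure would imply $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ [4].

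Our results relate to earlier work in three ways. First, hardness is known for several problems with recurring deadlines. Multi-dimensional window games are EXPTIME-complete [5,6], and cyclic routing [7] and pinwheel scheduling [8] are PSPACE-complete. The last two proofs, like ours, store information in the timing of recurring visits. These results do not determine a polynomial exponent for a fixed number of tasks.

Second, Chatterjee et al. [9] give algorithms for games with one bounded liveness objective. Conditional lower bounds for games with many target sets, but no step bounds, are proved in [10]. We know of no earlier time lower bound for the QNSCP.

Third, we borrow several ideas. That a fully loaded schedule must be exactly periodic goes back to Holte et al. [11]. The truncation of large bounds in Theorem 1 adapts an argument for pinwheel scheduling [12, Remark 3.4]. Repeated squaring is familiar from vector addition systems [13,14], and our periods interpolate between the Sylvester and Engel expansions into unit fractions. Deriving polynomial lower bounds for games from the time hierarchy follows Adachi, Iwata and Kasai [15]. What is new is a way to make a small plant read the counters without giving up any polynomial factor of their joint range.

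The rest of the paper is arranged as follows. Section 2 recalls the model and gives a motivating example. Section 3 states the theorems and proves the upper bounds. Section 4 develops the constructions used for both lower bounds, Section 5 proves those bounds, and Section 6 concludes.

## 2 Preliminaries and Motivating Example

### 2.1 Quantitatively Nonblocking Supervisory Control

We follow the version of [2] that uses a partition of the marker states. The plant is a deterministic generator $\mathbf G=(Q,\Sigma,\delta,q_0,Q_m)$ with $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}$, and $Q_m$ is partitioned into $Q_{m,1},\dots,Q_{m,M}$. The specification $E\subseteq\Sigma^*$ is given by a complete deterministic automaton with state set $X$. Put $n=|Q||X|$ and $K=E\cap L_m(\mathbf G)$. Let $K_i$ be the set of strings of $K$ that lead $\mathbf G$ to $Q_{m,i}$.

A language $K'\subseteq K$ is *controllable* if $\overline{K'}\Sigma_{uc}\cap L(\mathbf G)\subseteq\overline{K'}$. It is *quantitatively completable* if, for all $s\in\overline{K'}$ and all $i$,

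1. some string extends $s$ into $K'\cap K_i$, and
2. every string that extends $s$ into $K'\cap K_i$ for the first time has length at most $N_i$.

The instance is *solvable* if some nonempty $K'\subseteq K$ has both properties. By [2], this is equivalent to the existence of a safe, quantitatively nonblocking supervisor.

For $s\in L(\mathbf G)$, the *age* $d_i(s)$ is the number of consecutive prefixes of $s$, ending with $s$ itself, that lie outside $K_i$. The *configuration* of $s$ consists of its state in $Q\times X$ and its $M$ ages. A set $W$ of configurations is *invariant* if each member

- satisfies $d_i\le N_i$ for all $i$,
- has all its uncontrollable successors in $W$, and
- has some successor in $W$, unless all its ages are zero.

**Lemma 1.** *An instance is solvable if and only if its initial configuration lies in an invariant set.*

*Proof:* Let $K'$ witness solvability, and take the configurations of the strings in $\overline{K'}$. Suppose that $d_i(s)>N_i$ for such a string. Extend $s$ to its first visit to $K'\cap K_i$. Then the prefix of $s$ that is $N_i$ events shorter violates condition 2. The other two requirements follow from controllability and condition 1.

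Conversely, let $L$ be the set of strings all of whose prefixes lead into the invariant set. A string of $L\setminus K_i$ has positive age, so it can be extended within $L$. Its age grows until $K_i$ is reached, so every such extension reaches $K_i$ within $N_i$ steps. Hence $K'=L\cap K$ has closure $L$ and witnesses solvability. ∎

### 2.2 Motivating Example

**Example 1.** A vehicle works in rounds and gains one unit of charge per round. It has three tasks, each costing two units. They must be completed at least once in every 3, 7 and 42 rounds, respectively. Let $z$ be the charge and $x_i$ the number of rounds left for task $i$. Since $\frac23+\frac27+\frac2{42}=1$, the quantity
$$z+\tfrac23x_1+\tfrac27x_2+\tfrac2{42}x_3$$
is constant as long as every task is completed at the last moment. Each early completion lowers it permanently. So every successful schedule is eventually exact.

From then on, the plant can learn $x_i$ modulo a small prime by counting the rounds until task $i$ is next completed. It can thus examine numbers that it has too few states to store. With cost $e$ in place of 2, the analogous periods have orders $e$, $e^2$ and $e^4$, while the charge needs only $O(e)$ values. ⋄

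## 3 Problem Formulation and Main Results

We consider the problem of deciding solvability. Automata are given by transition tables and bounds in binary. Throughout, $M$ is fixed, and implicit constants may depend on it. Unless stated otherwise, algorithms are deterministic and run on a random-access machine (RAM).

**Theorem 1.** *After the input has been read, solvability can be decided in time $O(|\Sigma|\,nN_1\cdots N_M)$, and also in time $O(|\Sigma|\,n^{2^M})$.*

*Proof:* Order the tasks so that $N_1\le\dots\le N_M$, and put $T_j=n\prod_{i\le j}(N_i+1)$. Start from all $T_M$ configurations that respect the bounds, and repeatedly delete those that violate invariance. Keeping a count of surviving successors, we process each transition a constant number of times. This gives the first bound.

We claim that, for $0\le j<M$, a solvable instance stays solvable when $N_{j+1},\dots,N_M$ are all replaced by $MT_j$. Take an invariant set containing the initial configuration, and erase the ages $d_{j+1},\dots,d_M$. The resulting set $W_j$ has at most $T_j$ members.

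From each member and for each $i>j$, the supervisor can force a completion of task $i$ while staying in $W_j$. The usual attractor strategy does so in fewer than $T_j$ steps. Let the supervisor serve tasks $j+1,\dots,M$ cyclically in this way, and permit one further step inside $W_j$ after each cycle. If no such step exists, then all ages are zero and it may stop. The ages of these tasks never exceed $MT_j$, which proves the claim.

Now take the least $j$ with $N_{j+1}>MT_j$, if there is one, and make this replacement. Lowering bounds cannot create a solution, so the answer is unchanged. Afterwards $T_{i+1}\le(M+1)T_i^2$ for all $i$, and hence $T_M=O(n^{2^M})$. ∎

A *profile* is a sequence of rationals $0<\alpha_1\le\dots\le\alpha_M$ with
$$\alpha_i\le1+\alpha_1+\dots+\alpha_{i-1}\qquad(1\le i\le M).\tag{1}$$
It describes bounds $N_i\approx n^{\alpha_i}$. If (1) fails, the truncation above beats the product by a polynomial factor. The next theorem says that, under the circuit hypothesis, this is the only case in which the product can be beaten.

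**Theorem 2.** *Assume the circuit hypothesis. Let $M\ge1$ and $\varepsilon>0$, let $(\alpha_i)$ be a profile, and put $A=1+\sum_i\alpha_i$. No algorithm decides solvability of all instances with $N_i\le n^{\alpha_i}$ $(1\le i\le M)$ in time $O(n^{A-\varepsilon})$.*

The profiles $(1,\dots,1)$ and $(1,2,4,\dots,2^{M-1})$ give $A=M+1$ and $A=2^M$.

**Theorem 3.** *Let $M\ge3$, $1\le m<M$ and $\varepsilon>0$, and put $\gamma=(M-m)2^{m-1}$. No deterministic multitape Turing machine decides solvability in time $O(n^{\gamma-\varepsilon})$, even if all bounds are at most $n^{2^{m-1}}$ and $N_m=\dots=N_M$.*

The choices $m=1$ and $m=M-1$ give $\gamma=M-1$ and $\gamma=2^{M-2}$. Both theorems hold already for nonblocking plants with five events and the trivial specification $E=\Sigma^*$.

## 4 Round Games and the Reading of Timers

### 4.1 Round Games

A *round game* is a finite directed graph in which every vertex has a successor and belongs to Eve (the supervisor) or Adam (the uncontrollable behavior). The owner of the current vertex chooses the next one. Some vertices are *checkpoints*, and each checkpoint *completes* a set of tasks. The initial vertex is a checkpoint that completes all tasks. The game has *depth* $D$ if every path with $D$ edges enters a checkpoint. A *round* runs from one checkpoint to the next.

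Task $i$ has a *period* $P_i$ and a *timer* $x_i$. The timer is set to $P_i$ at each checkpoint that completes $i$, and drops by one at every other checkpoint. Timers are not part of the graph. Eve wins if no timer ever reaches zero. We use two absorbing checkpoints: $\top$ completes all tasks, and $\bot$ completes none.

**Lemma 2.** *A round game with $\mu$ edges and depth $D$ can be turned into an instance that is solvable if and only if Eve wins. For some $\Lambda=O(D\log\mu)$, the instance has bounds $N_i=\Lambda P_i-1$ and a nonblocking plant with five events and $O(\mu\Lambda)$ states, and $E=\Sigma^*$. The plant can be padded to any larger size.*

*Proof:* Replace the edges leaving each vertex by a balanced binary tree with the same owner. The depth becomes $D'=O(D\log\mu)$. Put $\Lambda=D'+M+1$.

The plant states are pairs $(g,k)$, where $g$ is a vertex and $1\le k\le\Lambda$. If $g$ is a checkpoint and $k<\Lambda$, an uncontrollable event leads to $(g,k+1)$. Otherwise the plant moves to $(g',k+1)$ for a successor $g'$ of $g$, with $\Lambda+1$ read as 1. Eve's choices use two controllable events, and Adam's use two uncontrollable events. The cell $Q_{m,i}$ consists of the states $(g,D'+i)$ such that $g$ completes $i$. The initial state is $(g_0,D'+1)$, where $g_0$ is the initial vertex.

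Every round takes exactly $\Lambda$ steps, so the age bounds express Eve's winning condition. Every marker state has an uncontrollable successor, so the supervisor cannot stop. Hence an invariant set containing the initial configuration gives Eve a winning strategy. Conversely, the configurations reached under a winning strategy form an invariant set.

Finally, let a fifth, controllable event lead from every state to a new unmarked trap, and from the trap to the initial state. This makes the plant nonblocking. An uncontrollable self-loop keeps the trap out of every invariant set. Padding states can be inserted between the trap and the initial state. ∎

### 4.2 Price Systems

In Example 1 all tasks draw on one battery. To reach every profile, we also let a task be paid for by completing another task early.

**Definition 1.** A *price system* of scale $a$ consists of periods $2\le P_1\le\dots\le P_M$, positive integer *fees* $e_l$, *parents* $\pi(l)\in\{0,\dots,l-1\}$, and positive rational weights $c_0=1,c_1,\dots,c_M$. With $R_j=\sum_{i>j}c_i$, we require:

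- **(P1)** $R_0=1$, and $c_lP_l=c_{\pi(l)}e_l$ for all $l\ge1$.
- **(P2)** $P_iR_{i-1}=O(a)$ for all $i\ge1$.
- **(P3)** For $i\ge1$, every child $l$ of $i$ has $P_l\ge8P_i$, and the fees of these children sum to at most $P_i/2$.

We use families of such systems with $a\to\infty$. Put $Z=a+\lceil2\sum_iP_iR_{i-1}\rceil=O(a)$.

Fix a *level* $j\in\{0,\dots,M\}$. A *state* $(z,b,x)$ at this level consists of an *account* $z\in\{0,\dots,3Z\}$, *tickets* $b\in\{0,1\}^j$, and the timers of tasks $1,\dots,j$. Only $z$ and $b$ will be stored in the graph.

A *move* is a pair of sets $J,B\subseteq\{1,\dots,j\}$. The tasks in $J$ are completed, using one ticket each, and one ticket is bought for each task in $B$. For $0\le i\le j$, the amount *due* from $i$ is
$$f_i=\sum_{l\in B,\ \pi(l)=i}e_l .$$
The move replaces $z$ by $z+1-f_0$ and $b$ by $b+\mathbf 1_B-\mathbf 1_J$. It is *legal* if these values are in range and $\pi(l)\in J\cup\{0\}$ for all $l\in B$.

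The *waste* of $i\in J$ is $\omega_i=x_i-1-f_i$, where $x_i$ is the timer before the move. Thus zero waste means that task $i$ is completed exactly $f_i$ rounds before its deadline. Define the potential
$$\Phi_j=z+\sum_{i=1}^jc_i(x_i+P_ib_i).$$
Since $c_i\le R_{i-1}$, we have
$$0\le\Phi_j-z\le Z.\tag{2}$$

**Lemma 3.** *A legal move changes $\Phi_j$ by $R_j-\sum_{i\in J}c_i\omega_i$.*

*Proof:* The account contributes $1-f_0$. The timers contribute $-\sum_{i=1}^jc_i+\sum_{i\in J}c_i(P_i-x_i+1)$. Used tickets contribute $-\sum_{i\in J}c_iP_i$. By (P1), bought tickets contribute $f_0+\sum_{i\in J}c_if_i$. Add these terms and use $R_0=1$. ∎

From a state with $b=\mathbf 1$, define the *standard schedule* as follows. Each task $i$ has a list $B_i$, initially empty. Task $i$ is completed in the round that begins with $x_i=1+\sum_{l\in B_i}e_l$, and the tickets in $B_i$ are bought in that round. After the move, $B_i$ becomes the set of children $l\le j$ of $i$ with $b_l=0$. A task with parent 0 buys a ticket whenever it uses one.

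**Lemma 4.** *Suppose that initially $b=\mathbf 1$, $1\le x_i\le P_i$ and $Z\le\Phi_j\le2Z$. If $kR_j\le Z$, then the first $k$ moves of the standard schedule are legal, have zero waste, and keep the timers positive. At level $M$ this holds forever.*

*Proof:* By (P3), the value at which task $i$ is completed lies in $[1,P_i]$. So timers stay positive, all wastes are zero, and successive completions of $i$ are between $P_i/2$ and $P_i$ rounds apart.

Consider a task $l$ with parent $i\ge1$. Its ticket is bought only when absent. Once used, it is replaced within two completions of $i$, hence within $2P_i$ rounds. It is not needed again for at least $P_l/2\ge4P_i$ rounds. So tickets stay in range.

The computation in Lemma 3 does not depend on the range of $z$, and it shows that $\Phi_j$ stays in $[Z,3Z]$. By (2), the account stays in range. Finally, $R_M=0$. ∎

The *standard start* is $z=Z$, $b=\mathbf 1$, $x_i=P_i$. By (2), it satisfies the assumptions of Lemma 4.

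### 4.3 Auditing a Timer

The graph cannot see whether a waste is negative. We therefore build a subgame $\mathrm{Audit}(i,y)$, for $1\le y\le P_i$, that decides whether $x_i\ge y$. Since $y$ may far exceed the size of the graph, the audit uses tasks $1,\dots,i-1$ as a stopwatch.

In a *priced round* at level $j$, Eve announces a legal move or resigns to $\bot$. Adam then has two options. He may accept, and the round ends in a checkpoint that completes $J$ and all tasks above $j$. Or he may *challenge* some $i\in J$; then the move is void and the play enters $\mathrm{Audit}(i,f_i+1)$.

Audits are defined by induction on $i$. Let $\mathrm{Audit}(i,1)=\top$. For $y\ge2$, let $(z^*,b^*,x^*)$ be the state reached at level $i-1$ by $y-2$ standard moves from the standard start. Lemma 4 applies because $P_iR_{i-1}\le Z$. The subgame $\mathrm{Audit}(i,y)$ runs as follows.

**Step 1.** Pass a checkpoint that completes every task except $i$. Set $z=Z$ and $b=\mathbf 1$.

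**Step 2.** Play priced rounds at level $i-1$, except that their checkpoints do not complete task $i$. Before any round, if $(z,b)=(z^*,b^*)$, Eve may go to Step 3.

**Step 3.** Adam moves to $\top$ or to $\mathrm{Audit}(l,x_l^*)$ for some $l<i$.

**Proposition 1.** *Suppose that $\mathrm{Audit}(i,y)$ is entered with all timers positive. Then Eve wins if $x_i\ge y$, and Adam wins if $x_i<y$.*

*Proof:* The case $y=1$ is clear. For $y\ge2$ we use induction on $i$.

Let $x_i\ge y$. Eve plays $y-2$ standard moves and goes to Step 3. At most $y-1$ checkpoints are passed, so all timers are positive when the play enters $\top$ or another audit. Every audit available to Adam concerns a true inequality, and Eve wins it by induction.

Let $x_i<y$. Adam challenges any negative waste, and then wins by induction. If Step 2 lasts $y-2$ rounds, timer $i$ has reached zero. So suppose that Eve goes to Step 3 after fewer rounds, all with nonnegative waste. Since $R_{i-1}>0$, Lemma 3 shows that the potential is below that of $(z^*,b^*,x^*)$. The accounts and tickets agree, so $x_l<x_l^*$ for some $l<i$. Adam audits this timer and wins. ∎

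An audit, together with all audits reachable from it, has $O(a)$ edges and constant depth. Indeed, each audit refers to a bounded number of others, all with smaller task index. The states $(z^*,b^*,x^*)$ can be found by simulating $O(P_M)$ moves.

### 4.4 Testing a Circuit on the Timers

Let $F$ be a Boolean circuit whose inputs are the binary digits of a level-$M$ state $(z,b,x)$. Take the first $\lceil\log_2P_M\rceil+1$ primes; their product exceeds $P_M$. By Chinese remaindering, there is an equivalent circuit $F'$ of size $|F|^{O(1)}$ whose inputs are the digits of $z$, $b$ and the residues $x_i\bmod p$ for these primes. We push the negations of $F'$ to its inputs.

The subgame $\mathrm{Test}(F)$ consists of priced rounds at level $M$, with three further rules.

1. **Inspections.** Before a round, if no promise (rule 2) is pending, Eve may hold an *inspection*. The players descend from the output of $F'$ to a literal, with Eve choosing at OR gates and Adam at AND gates. A literal about $z$ or $b$ is checked directly, and the play goes to $\bot$ if it is false. For a literal about $x_i\bmod p$, Eve must name a residue $\rho$ that satisfies it, or resign.
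2. **Promises.** Naming $\rho$ creates the *promise* $(i,p,\rho)$. At each checkpoint that does not complete $i$, the value $\rho$ drops by one modulo $p$. A move that completes $i$ is permitted only if $\rho\equiv1+f_i\pmod p$, and it cancels the promise.
3. **Frequency.** Between any two completions of task $M$ in this subgame, there must be an inspection.

The subgame has $a|F|^{O(1)}$ edges and depth $|F|^{O(1)}$.

**Proposition 2.** *Suppose that $\mathrm{Test}(F)$ is entered in state $(z,b,x)$ with all timers positive.*

*(i) If $F$ is false at every state with positive timers that is reachable by zero or more legal moves with nonnegative wastes, then Adam wins.*

*(ii) Let $b=\mathbf 1$, let $\mathbf 1\le x'\le x$, and let $Z\le\Phi_M(z,\mathbf 1,x')\le2Z$. Suppose that, for some $\xi\in\{1,\dots,P_M\}$, the circuit $F$ is true whenever the last timer equals $\xi$ along the standard schedule from $(z,\mathbf 1,x')$. Then Eve wins.*

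*Proof:* (i) Adam challenges exactly the negative wastes, and he wins such challenges by Proposition 1. In inspections he keeps to gates that are false at the current state.

Suppose that Eve survives. Then task $M$ is completed infinitely often, so there are infinitely many inspections. Each ends in a false literal, and hence in a promise with $\rho\not\equiv x_i\pmod p$. When this promise is cancelled,
$$\omega_i\equiv x_i-\rho\not\equiv0\pmod p,$$
so $\omega_i\ge1$. By Lemma 3 with $R_M=0$, the potential never rises, and it drops by at least $\min_ic_i$ infinitely often. This contradicts $\Phi_M\ge0$.

(ii) Eve follows the standard schedule as if the timers were $x'$. The actual timers are never below her imagined ones. So they stay positive, and she wins every challenge.

She holds an inspection whenever her last timer equals $\xi$. She keeps to gates that are true at her imagined state, and she names her imagined residues. Her imagined waste is zero, so rule 2 never obstructs her.

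Task $M$ has no children, so it is completed exactly every $P_M$ rounds. Hence rule 3 holds, and inspections are $P_M$ rounds apart. A promise about task $i$ is cancelled within $P_i\le P_M$ rounds, in time for the next inspection. ∎

## 5 Lower Bounds for Solvability

### 5.1 Optimality of the Product under the Circuit Hypothesis

We first construct a price system for a given profile. Let $a=2^\ell$, where $\ell$ is a large multiple of the denominators of the $\alpha_i$. For $l=1,\dots,M$ in turn, there are two cases.

- If $\alpha_l\ge\alpha_1+\dots+\alpha_{l-1}$, let $\beta_l$ be the difference. Put
$$\pi(l)=0,\qquad e_l=16a^{\beta_l},\qquad U_l=e_lP_1\cdots P_{l-1}.$$
- Otherwise, let $i$ be least with $\alpha_l\ge\alpha_i+\dots+\alpha_{l-1}$, and let $\beta_l$ be the difference. Then $2\le i\le l-1$ and $\beta_l<\alpha_{i-1}\le\alpha_i$. Put
$$\pi(l)=i,\qquad e_l=16a^{\beta_l},\qquad U_l=e_l(P_i-1)P_{i+1}\cdots P_{l-1}.$$

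In both cases put $P_l=U_l+1$ if $l<M$, and $P_M=U_M$. Let $c_l=U_l/(P_1\cdots P_l)$.

**Lemma 5.** *For large $a$ this is a price system, and $a^{\alpha_l}\le P_l=O(a^{\alpha_l})$.*

*Proof:* The estimate for $P_l$ follows by induction, and the definitions give $P_l\ge8P_{l-1}$. For $l<M$,
$$c_l=\frac1{P_1\cdots P_{l-1}}-\frac1{P_1\cdots P_l},\qquad\text{while}\qquad c_M=\frac1{P_1\cdots P_{M-1}}.$$
Hence $R_j=1/(P_1\cdots P_j)$ for $0\le j<M$. Also $c_lP_l=U_l/(P_1\cdots P_{l-1})=c_{\pi(l)}e_l$, which proves (P1). Condition (P2) follows from (1). For (P3), a child $l$ of $i\ge1$ has $\beta_l<\alpha_i$, so $e_l=o(P_i)$. ∎

**Example 2 (Continuing Example 1).** For the profile $(1,2,4)$, all parents are 0, and we recover Example 1 with cost $16a$. For the profile $(1,1,1)$ we get $P_1=16a+1$, $P_2=16P_1+1$ and $P_3=16(P_2-1)$. Tasks 1 and 2 cost $16a$ and $16$ units of charge. Task 3 is paid for by completing task 2 sixteen rounds early. ⋄

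*Proof of Theorem 2:* Let $C$ be a circuit with $v$ inputs, where $|C|\ge v$. Choose the least permissible $\ell$ with $A\ell\ge v$, so that $a=\Theta(2^{v/A})$. After adding dummy inputs, split the inputs into blocks of $v_1=(A-\alpha_M)\ell$ and $v_2=\alpha_M\ell$ bits.

Put $\Pi=P_1\cdots P_{M-1}$. Then $\Pi c_M=1$, and $\Pi c_i=(P_i-1)P_{i+1}\cdots P_{M-1}$ for $1\le i<M$. So $\Pi\Phi_M$ is an integer. Define
$$F(z,b,x)=C\big(\Pi\Phi_M\bmod2^{v_1},\ x_M\bmod2^{v_2}\big).$$
In our game, Eve chooses any account $z$ after the initial checkpoint. The play then enters $\mathrm{Test}(F)$ with $b=\mathbf 1$.

If $C$ is unsatisfiable, then $F$ is always false, and Adam wins by Proposition 2(i).

Suppose that $C$ is satisfiable. We have $Z\Pi\ge2^{v_1}$ and $P_M\ge2^{v_2}$. So there are integers $\varphi\in[Z\Pi,2Z\Pi]$ and $\xi\in[1,P_M]$ whose residues modulo $2^{v_1}$ and $2^{v_2}$ form a satisfying assignment.

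The $\Pi$ sums $\sum_{i=1}^{M-1}\Pi c_ix_i'$ with $1\le x'_i\le P_i$ are pairwise incongruent modulo $\Pi$. To see this, let $i$ be the last index at which two vectors $x'$ and $x''$ differ. Modulo $P_i\cdots P_{M-1}$, the difference of their sums is
$$(P_i-1)P_{i+1}\cdots P_{M-1}(x_i'-x_i''),$$
which is nonzero.

We can therefore choose $x'$, with $x'_M=P_M$, such that
$$z=\varphi/\Pi-\sum_{i=1}^Mc_i(x_i'+P_i)$$
is an integer. By (2) it lies in $[0,2Z]$, and Eve selects it. Along the standard schedule from $(z,\mathbf 1,x')$ we always have $\Pi\Phi_M=\varphi$. So Eve wins by Proposition 2(ii).

Lemma 2 now gives an instance with at most $a|C|^{O(1)}$ states and $N_i\le a^{\alpha_i}|C|^{O(1)}$. Pad it to $n=a|C|^k$ states, with the constant $k$ large enough that $N_i\le n^{\alpha_i}$ for all $i$.

The construction takes time $(a+P_M)|C|^{O(1)}$. Here $a=O(2^{v/A})$ with $A>1$, and $P_M=O(2^{v/2})$ by (1). An $O(n^{A-\varepsilon})$ algorithm would thus decide satisfiability in time $2^{(1-\eta)v}|C|^{O(1)}$ for some $\eta>0$. ∎

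### 5.2 An Unconditional Lower Bound

For Theorem 3 we use the timers as writable memory. A *register program* is a finite flowchart acting on a register of $v$ bits, initially zero. An instruction lets Eve or Adam choose the next instruction, branches on a given bit, sets a given bit, accepts, or rejects. Every play must halt, and Eve wins if it accepts.

Alternating machines simulate time $2^v$ in space $O(v)$ [16]. The constant in $O(v)$ would enter our exponent, so we need it to be 1. The following proof uses the multi-scale idea of [17,18].

**Lemma 6.** *Fix a deterministic multitape Turing machine. Let $v$ be large, and let $w$ be an input of length at most $v$ on which the machine halts within $2^{v-1}$ steps. In time $v^{O(1)}$ one can construct a register program on $v$ bits that Eve wins if and only if the machine accepts $w$.*

*Proof:* Modify the machine so that it starts on blank one-way infinite tapes, first writes $w$, and idles after halting. We consider three kinds of *facts* about a time $t<2^v$:

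- (a) the control state;
- (b) a given bit of a given head position;
- (c) the symbol under a given head.

The program checks a claimed value of a fact, with $t$ in the register and the claim in the flowchart. It starts with the claim that the state at time $2^v-1$ is accepting.

To check a claim, the program computes the fact from other facts and compares. Whenever it needs another fact, Eve states the value. Adam either accepts it, or abandons the current computation and has her statement checked instead. Below, each fact depends only on earlier times, except that (c) also uses (b) at the same time. By induction, every play halts, and Eve wins exactly the true claims.

Facts at time 0 are known. For (a) and (b), decrement the register and ask for the state and the scanned symbols. For (b), also ask for the bits of the old position one at a time, keeping a carry.

For (c), let $h(\cdot)$ be the position of the head in question, and let $p$ be the cell it scans at the given time. We move $t$ backwards while the content of $p$ stays the same. We maintain an index $k$ with $2^k\mid t$. The register holds $t+(p\bmod2^k)$, and the flowchart holds $k$ and
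$$\kappa=\lfloor p/2^k\rfloor-\lfloor h(t)/2^k\rfloor .$$
Initially $k=\kappa=0$. When Adam has a statement checked, the low $k$ bits are first cleared, leaving $t$. If $t=0$, the symbol is blank. Otherwise we apply the first applicable rule, and repeat.

1. If $k>0$ and $|\kappa|\le1$, decrease $k$ by one.
2. If $|\kappa|\ge4$ and $2^{k+1}\mid t$, increase $k$ by one.
3. Replace $t$ by $t-2^k$. If now $k=\kappa=0$, ask for the state and the scanned symbols at time $t$, and return the symbol written in that step.

Rule 3 is correct. For $k=0$ this is immediate. For $k>0$ it is applied only when $|\kappa|\ge2$. Then $|p-h(t)|>2^k$, so the head did not visit $p$ in the skipped steps.

The rules can be carried out in place. The values of $\kappa$ at consecutive indices satisfy
$$\kappa_k=2\kappa_{k+1}+\mathrm{bit}_k(p)-\mathrm{bit}_k(h(t)).$$
So rules 1 and 2 need one bit of $h(t)$, and they move one bit of $p$ out of or into the register. In rule 3, $\kappa$ changes by $-1$, $0$ or $1$. The change is determined by bits $k$ and $k+1$ of the two head positions, and inconsistent answers are rejected.

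It remains to bound $\kappa$. After rule 1 we have $|\kappa|\le3$. If rule 3 is applied with $|\kappa|=4$, then $2^{k+1}$ divides the new $t$. So a value $|\kappa|=5$ is followed by rule 2 or by termination. Hence $|\kappa|\le5$ throughout, and rule 2 leaves $|\kappa|\in\{2,3\}$. It follows that rule 3 is applied at least once in every $v+1$ steps, so the search ends. These observations hold whatever Eve answers. The flowchart has $v^{O(1)}$ instructions. ∎

*Proof of Theorem 3:* We simulate a register program on $v$ bits with $v^{O(1)}$ instructions. Put $\ell=\lceil v/\gamma\rceil$, $a=2^\ell$, $r=M-m+1$ and $e=4ra$. Call the $r$ tasks $m,\dots,M$ the *top tasks*.

**The price system.** All parents are 0. For $l<m$, put $e_l=e$ and $P_l=eP_1\cdots P_{l-1}+1$. Every top task has fee $4a$ and period $P=eP_1\cdots P_{m-1}$. Let $c_l=e_l/P_l$.

As in Lemma 5, $1-\sum_{i=1}^jc_i=1/(P_1\cdots P_j)$ for $j<m$. The top weights sum to $e/P=1/(P_1\cdots P_{m-1})$. So (P1) and (P2) hold, and (P3) is vacuous. With $\nu=2^{m-1}\ell$ we have
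$$4r2^\nu\le P=O\big(a^{2^{m-1}}\big).$$
The game begins in the standard start at level $M$. Let $\Phi^*$ be its potential.

**The register.** Since $(r-1)\nu=\gamma\ell\ge v$, we can split the register into blocks $u_m,\dots,u_{M-1}$ of at most $\nu$ bits. They are represented by
$$x_i-x_M\equiv r\,u_i\pmod P\qquad(m\le i<M).\tag{3}$$
This holds initially, and priced rounds with zero waste preserve it.

The graph stores the current instruction. Choices are made by the corresponding player, acceptance leads to $\top$, and rejection leads to $\bot$. One priced round at level $M$ is played between instructions.

**Reading.** Eve states the value of the bit. Adam accepts it or enters $\mathrm{Test}(F)$. Here $F$ checks that $\Phi_M=\Phi^*$ and that the bit decoded by (3) has the stated value.

**Writing.** The bit is first read. It then remains to add a known $\Delta\in\{0,\pm2^k\}$, with $k<\nu$, to some block $u_i$. Raise the account by $ra$, truncating at $3Z$. Play priced rounds until every top task has been completed at least twice. At the second completion of a top task $l$, the amount due is not zero but
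$$f_l=\begin{cases}P/4-(r-1)\Delta&\text{if }l=i,\\ P/4+\Delta&\text{otherwise.}\end{cases}$$
Waste and challenges refer to these amounts, which lie in $[0,P/2]$.

The amounts sum to $rP/4$, and each top task has weight $4a/P$. So they lower the potential by $ra$, which offsets the raise. If there is no waste, timer $l$ is shifted by $-f_l$ modulo $P$ relative to a plain countdown. Then $x_i-x_M$ grows by $r\Delta$ and the other differences are unchanged, as (3) requires.

**Correctness.** Suppose that Eve wins the program. She follows her winning strategy, answers truthfully, keeps $b=\mathbf 1$, and plays with zero waste. This is possible in a write, because each nonzero amount due is known by the preceding completion of that task. The potential stays in $[\Phi^*,\Phi^*+ra]\subseteq[Z,3Z]$. So by (2) her moves are legal and no truncation occurs. She wins every audit by Proposition 1, and every test by Proposition 2(ii) with $x'=x$.

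Suppose that Adam wins the program. He follows his winning strategy and challenges every negative waste. Outside writes we then have $\Phi_M\le\Phi^*$, with equality only if there has been no waste so far.

At a read, he accepts if $F$ is true at the current state. In that case (3) holds and Eve's answer is correct. Otherwise he enters the test. There $F$ stays false: moves without waste preserve its value, and a positive waste leaves the potential below $\Phi^*$ forever. So he wins by Proposition 2(i).

If Eve never finishes a write, a timer reaches zero. In all remaining cases she resigns, or the program is followed faithfully and the play ends in $\bot$.

**Running time.** The game uses $v^{O(1)}$ audits and tests. Their states $(z^*,b^*,x^*)$ need no simulation: all parents are 0, so after $k$ standard moves task $l$ has been completed exactly $\lfloor k/P_l\rfloor$ times.

A state of the plant of Lemma 2 is thus described by an account and an index from a set of size $v^{O(1)}$. Its transitions are computable in time $v^{O(1)}$. Hence a Turing machine writes the instance in time $a\,v^{O(1)}$. After padding, $n=a\,v^{O(1)}$, all bounds are at most $n^{2^{m-1}}$, and $N_m=\dots=N_M$.

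Suppose that solvability were decidable in time $O(n^{\gamma-\varepsilon})$. We may assume $\varepsilon<1$, and we have $\gamma\ge2$. Take any language decidable in time $O(2^{|w|})$, and apply Lemma 6 with $v=|w|+O(1)$. The language would be decidable in time $2^{(1-\varepsilon/\gamma)|w|}|w|^{O(1)}$. This contradicts the time hierarchy theorem for multitape machines [17], by which $\mathsf{DTIME}(2^{|w|})\not\subseteq\mathsf{DTIME}(2^{(1-\eta)|w|})$ for every $\eta>0$. ∎

**Remark 1.** A multitape Turing machine simulates a logarithmic-cost RAM with quadratic overhead [19]. So Theorem 3 holds for such RAMs with $\gamma/2$ in place of $\gamma$. For arbitrary bounds, the exponent therefore grows exponentially with $M$ in that model too, with no hypothesis.

## 6 Conclusion and Future Work

We have bounded how far the running time in [2] can be improved. The square can be removed, and very large step bounds can be truncated. Under the circuit hypothesis, no further polynomial saving is possible for any profile, even when only solvability is asked, and the worst-case exponent is exactly $2^M$. Without any hypothesis, the exponent on multitape Turing machines is at least $2^{M-2}$ for $M\ge3$.

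The unconditional bounds do not match the upper bounds, and closing that gap is open. Our plants also use uncontrollable events and tasks with many marker states. It would be interesting to find the exact exponent when all events are controllable, or when every task is a single state.
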